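# A Short Proof of the Hamming Regret Bound for Nearest Neighbors in Sparse Label Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete, Choi, Dembczyński, Gentile, Reeve and Szörényi bounded the Hamming loss regret of the $k$-nearest neighbor classifier when at most $s$ out of $m$ labels are likely at any instance. We give a short proof of their theorem. One exponential moment computation shows that the $k$-nearest neighbor estimate of a single label obeys Hoeffding's inequality, up to a deterministic shift. Averaging over instances and labels then gives the theorem, with no union bound and no separate analysis of likely and unlikely labels. The resulting statement is stronger: $\log s$ disappears from the regret, and $\log m$ from the conditions on $k$ and on the sample size.

## 1 Introduction

In multi-label classification (MLC), the number $m$ of available labels is often far larger than the number $s$ of labels that are plausible for a given instance. Busa-Fekete et al. [3, Theorem 5.2] quantified how the $k$-nearest neighbor ($k$-NN) rule benefits from this. With smoothness exponent $\lambda$, margin exponent $\alpha$ and a suitable $k$, its Hamming loss regret is, with probability at least $1-\delta$,
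$$O\left(\frac sm\left(\frac{\log(4s/\delta)}{n}\right)^{\frac{\lambda(1+\alpha)}{2\lambda+1}}\right)+\delta .\tag{1}$$
Their proof, the only one we know of, passes through six auxiliary statements. The multiplicative Chernoff bound controls the mass of the $k$-NN ball. Hoeffding's inequality and a union bound control the $s$ most likely labels. Bernstein's inequality and another union bound control the remaining labels. These estimates are then combined into a set of instances on which all labels behave well simultaneously.

We owe several ingredients to earlier work. Splitting the regret at a level of the margin is standard for plug-in rules [1]. The use of Markov's inequality to turn a pointwise failure probability $\delta^2$ into a high probability bound is taken from Chaudhuri and Dasgupta [4], and also appears in [3]. The closest antecedent of our lemma is the pointwise bound of Reeve and Kabán [8]. It has the same shift, but treats the ball and the labels as separate failure events and needs a lower bound on $k$. The moments we use for the ball are those of a uniform order statistic, a classical connection [2, Section 1.2]. Chzhen [5] takes label-wise exponential inequalities as a hypothesis and derives expected regret bounds for other MLC criteria. For binary $k$-NN, expected regret bounds without logarithms can be found in [4, 6].

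**Main results.** We prove the theorem of [3] in a stronger form (Theorem 4.3 and Corollary 4.4). Two observations shorten the argument.

First, Hamming loss is an average over labels, so the labels never need to be controlled simultaneously. We regard the label as part of the test point. Sparsity is then needed only for a deterministic count and plays no role in the probabilistic analysis.

Second, the event that the $k$-NN ball is too large need not be excluded. Bias and noise fit into the same exponential moment, where the excess bias contributes a factor of at most one (Lemma 4.2).

The complete proof of the theorem is in Appendices A and B. The only probability inequalities it quotes are Markov's inequality and Hoeffding's lemma. One constant needs care: the explicit inequality printed in [3] omits a factor $2^\alpha$, because the margin condition is stated in one normalization and applied in another. We cover both normalizations and show that this factor is necessary in the stated one (Remark 4.6). The rate (1) is unaffected.

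## 2 Preliminaries and notation

Let $(\mathcal X,\rho)$ be a metric space, and let $\mathcal D=\{(X^i,Y^i)\}_{i\in[n]}$ consist of independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}^m$. Write $\mu$ for the law of $X$, $B_r(x)$ for the open ball of radius $r$ around $x$, and $\eta_j(x)=\mathbf P(Y_j=1\mid X=x)$. Throughout, $\delta\in(0,1)$ and logarithms are natural.

The Hamming loss is the fraction of labels predicted incorrectly, and its Bayes classifier is $\phi^*_j(x)=\mathbb I\{\eta_j(x)\ge1/2\}$. We work on the space $\mathcal X\times[m]$ of instance-label pairs, with
$$\nu=\mu\otimes\mathrm{Uniform}([m]),\qquad g(x,j)=|2\eta_j(x)-1|\in[0,1].$$
Disagreeing with $\phi^*$ at $(x,j)$ increases the conditional error probability by $g(x,j)$. The regret of a classifier $\phi$ is therefore
$$\mathrm{Reg}_{\ell_H}(\phi)=\int_W g\,d\nu,\qquad\text{where } W=\{(x,j):\phi_j(x)\ne\phi_j^*(x)\}.\tag{2}$$

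We use Hoeffding's lemma [7] in the following form: if $Z\in[0,1]$, then $\mathbf E e^{a(Z-\mathbf EZ)}\le e^{a^2/8}$ for all real $a$.

## 3 Sparsity and margin condition

These are Assumptions 4.1 and 4.2 of [3].

**Assumption 3.1** (Sparsity). There are $s\in[m]$ and $t\in[0,1/2)$ such that, at every $x$, at most $s$ labels have $\eta_j(x)>t$.

**Assumption 3.2** (Margin). There are $\alpha\ge0$ and $C_\alpha>0$ such that, for all $\epsilon\in(0,1]$,
$$\mu\big(\{x:\ 0<g(x,j)\le\epsilon\text{ for some }j\in[m]\}\big)\le C_\alpha\epsilon^\alpha .$$

## 4 Non-parametric setting

### 4.1 The $k$-NN regression estimator

For $k\in[n]$, let $N(x)\subseteq[n]$ index the $k$ sample points nearest to $x$. Ties are broken by any rule that does not look at the labels, and we make the usual assumption that $N(x)$ is jointly measurable in $x$ and the sample. The estimator and its plug-in classifier are
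$$\hat\eta_j(x)=\frac1k\sum_{i\in N(x)}Y^i_j,\qquad \phi^{n,k}_j(x)=\mathbb I\{\hat\eta_j(x)\ge1/2\}.$$

**Assumption 4.1** (Smoothness; Assumption 5.1 of [3]). There are $\lambda\in(0,1]$ and $C_\lambda>0$ such that, for all $x,x'\in\mathcal X$,
$$\|\eta(x)-\eta(x')\|_\infty\le C_\lambda\,\mu\big(B_{\rho(x,x')}(x)\big)^\lambda .$$

From now on, set
$$b=C_\lambda(2k/n)^\lambda .$$

**Lemma 4.2.** *Let Assumption 4.1 hold. For all $k\in[n]$, $x\in\mathcal X$, $j\in[m]$, $\sigma\in\{-1,1\}$ and $u\ge0$,*
$$\mathbf P\Big(\sigma\big(\hat\eta_j(x)-\eta_j(x)\big)\ge b+u\Big)\le e^{-2ku^2}.$$

### 4.2 Regret upper bound for Hamming loss

**Theorem 4.3.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $k\in[n]$ be such that*
$$\Delta:=C_\lambda\left(\frac{2k}{n}\right)^\lambda+\sqrt{\frac{\log(1/\delta)}{k}}<\frac{1-2t}{2}.\tag{3}$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\ell_H}(\phi^{n,k})\le\frac sm\,C_\alpha(2\Delta)^{1+\alpha}+\delta .\tag{4}$$

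Balancing the two terms of $\Delta$ gives the rate.

**Corollary 4.4.** *Let Assumptions 3.1, 3.2 and 4.1 hold. Take any $L\ge\max\{1,\log(1/\delta)\}$, put $A=8C_\lambda+2$, and suppose that*
$$n>L\left(\frac{A}{1-2t}\right)^{\frac{2\lambda+1}{\lambda}},\qquad k=\Big\lceil L^{\frac1{2\lambda+1}}\,n^{\frac{2\lambda}{2\lambda+1}}\Big\rceil .$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\ell_H}(\phi^{n,k})\le C_\alpha A^{1+\alpha}\,\frac sm\left(\frac Ln\right)^{\frac{\lambda(1+\alpha)}{2\lambda+1}}+\delta .$$

The next two remarks compare these statements with Theorem 5.2 of [3].

*Remark* 4.5. (On the hypotheses and the rate) That theorem assumes
$$\frac{16\log(2m/\delta)}{(1-2t)^2}\le k\le\frac n2\left(\frac{1-2t}{8C_\lambda}\right)^{1/\lambda}.\tag{5}$$
This gives $\Delta\le(1-2t)/8+(1-2t)/4$, so (5) implies (3). Its conclusion is expressed through $\Delta_s=b+\sqrt{\log(s/\delta)/k}$, which is at least $\Delta$.

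Corollary 4.4 with $L=\log(4s/\delta)$ is exactly (1). Since $1\le L\le2\log(2m/\delta)$, our condition on $n$ follows from the condition $n=\Omega\big((\log(2m/\delta)/(1-2t)^2)^{(2\lambda+1)/(2\lambda)}\big)$ of [3]. Since $\lambda\le1$, our $k$ lies in the range $\Omega\big(\log(8s/\delta)^{\lambda/(2\lambda+1)}n^{2\lambda/(2\lambda+1)}\big)$ indicated there. Taking $L=\log(e/\delta)$ instead removes $\log s$ from the bound, and makes $k$ and the required sample size independent of both $s$ and $m$.

*Remark* 4.6. (On the normalization of the margin) The explicit bound printed in [3] is
$$\frac{2s}{m}\,C_\alpha\Delta_s^{1+\alpha}+\delta .\tag{6}$$
The last step of its proof applies the margin condition to $|\eta_j-1/2|$, as in [1, 4, 8], although the condition is stated for $|2\eta_j-1|$.

If $C_\alpha$ denotes the margin constant for $|\eta_j-1/2|$, then Assumption 3.2 holds with constant $2^{-\alpha}C_\alpha$. In that case (4) gives (6) verbatim, even with $\Delta$ in place of $\Delta_s$.

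If $C_\alpha$ denotes the constant for $|2\eta_j-1|$, then the first term of (6) needs the factor $2^\alpha$ present in (4). Proposition D.1 shows that (6) is false without it, and remains false if $2^\alpha$ is replaced by $c^\alpha$ for any $c<2$.

*Remark* 4.7. (On expected regret) Section 5.4 of [3] asks whether the logarithmic gap between the upper and lower bounds can be closed. For Hamming loss, integrating Lemma 4.2 gives the following (Appendix C). If $k=\lceil n^{2\lambda/(2\lambda+1)}\rceil$ and $b\le(1-2t)/4$, then
$$\mathbf E\,\mathrm{Reg}_{\ell_H}(\phi^{n,k})\le K\,\frac sm\,n^{-\frac{\lambda(1+\alpha)}{2\lambda+1}}+e^{-k(1-2t)^2/8},\tag{7}$$
where $K$ depends only on $\alpha$, $C_\alpha$ and $C_\lambda$. Once $k(1-2t)^2\ge8\log(mn^{1+\alpha})$, the second term is absorbed by the first. The bound then has the order of the lower bound stated in [3, Theorem 5.10].

## 5 Conclusions

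The sparse regret bound for $k$-NN follows from a deviation inequality for one label and a count of the labels near the decision threshold. The logarithms of $s$ and $m$ came from controlling many labels at once, which Hamming loss does not require. Our argument uses the fact that the Bayes decision for each label depends on that label alone. This fails for Precision@$\kappa$, and we do not address the logarithmic factor for that loss.

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[3] R. Busa-Fekete, H. Choi, K. Dembczyński, C. Gentile, H. W. Reeve, and B. Szörényi. Regret bounds for multilabel classification in sparse label regimes. In *NeurIPS*, 2022.

[4] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *NIPS*, 2014. arXiv:1407.0067.

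[5] E. Chzhen. Classification of sparse binary vectors. arXiv:1903.11867, 2019.

[6] M. Döring, L. Györfi, and H. Walk. Rate of convergence of $k$-nearest-neighbor classification rule. *Journal of Machine Learning Research*, 18(227):1–16, 2018.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[8] H. W. J. Reeve and A. Kabán. Fast rates for a kNN classifier robust to unknown asymmetric label noise. In *ICML*, 2019. arXiv:1906.04542.

# Supplementary material

Appendices A and B prove the main theorem. Appendix C derives the rates, and Appendix D gives the example behind Remark 4.6.

## A Proof of Lemma 4.2

Let $B$ be the open ball around $x$ whose radius is the distance to the $k$-th nearest neighbor, and let $U=\mu(B)$.

*The ball.* Draw $r$ new independent points from $\mu$. They all fall in $B$ with probability $\mathbf EU^r$. Rank all $n+r$ points by distance from $x$, breaking ties uniformly at random. By symmetry, the ranks of the new points form a uniform $r$-subset of $[n+r]$. The ball $B$ contains at most $k-1$ old points, so if it contains all the new ones, their ranks lie in $[k-1+r]$. Hence
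$$\mathbf EU^r\le\binom{k-1+r}{r}\Big/\binom{n+r}{r}\le\binom{k-1+r}{r}\frac{r!}{n^r}.$$
For $0\le\theta\le1/2$ we have $(1-\theta)^{-1}\le1+2\theta\le e^{2\theta}$, and so
$$\mathbf Ee^{\theta nU}\le\sum_{r\ge0}\binom{k-1+r}{r}\theta^r=(1-\theta)^{-k}\le e^{2k\theta}.\tag{8}$$

*The estimate.* We may assume $b+u\le1$, since otherwise the event is empty. Then $\theta:=2\lambda bu\le(b+u)^2/2\le1/2$. Assumption 4.1 and the tangent inequality $v^\lambda\le1+\lambda(v-1)$, applied at $v=nU/(2k)$, give for every $i\in N(x)$
$$\sigma\big(\eta_j(X^i)-\eta_j(x)\big)\le C_\lambda U^\lambda\le b+\frac{\lambda b}{2k}(nU-2k).$$
Therefore the variable $S=4uk\,[\sigma(\hat\eta_j(x)-\eta_j(x))-b-u]$ satisfies
$$S\le4u\sigma\sum_{i\in N(x)}\big(Y^i_j-\eta_j(X^i)\big)+\theta(nU-2k)-4ku^2 .$$
Given the features and $N(x)$, the quantity $U$ is fixed, and the $k$ labels in the sum are independent with means $\eta_j(X^i)$. By Hoeffding's lemma, each contributes a factor of at most $e^{(4u)^2/8}=e^{2u^2}$ to the conditional expectation of $e^S$. The event in the lemma implies $S\ge0$, and by (8),
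$$\mathbf P(S\ge0)\le\mathbf Ee^S\le e^{-2ku^2}\,\mathbf Ee^{\theta(nU-2k)}\le e^{-2ku^2}.\qquad\square$$

## B Proof of Theorem 4.3

Let $W$ be the set in (2) for $\phi^{n,k}$. Since $g\le1$,
$$\mathrm{Reg}_{\ell_H}(\phi^{n,k})\le\int_{\{g\le2\Delta\}}g\,d\nu+\nu\big(W\cap\{g>2\Delta\}\big).\tag{9}$$

*The first term* does not depend on the sample. Let $0<\epsilon<1-2t$. A label with $g(x,j)\le\epsilon$ has $\eta_j(x)>t$, so there are at most $s$ such labels at each $x$. Thus $\sum_jg(x,j)\,\mathbb I\{g(x,j)\le\epsilon\}$ is at most $s\epsilon$. By Assumption 3.2, this sum vanishes outside a set of $\mu$-measure at most $C_\alpha\epsilon^\alpha$. Hence
$$\int_{\{g\le\epsilon\}}g\,d\nu\le\frac sm\,C_\alpha\epsilon^{1+\alpha}.\tag{10}$$
By (3), we may take $\epsilon=2\Delta$.

*The second term* is small on average. Suppose $g(x,j)>2b$, and let $\sigma$ be the sign of $1/2-\eta_j(x)$. A wrong prediction at $(x,j)$ requires $\sigma(\hat\eta_j(x)-\eta_j(x))\ge g(x,j)/2$, so Lemma 4.2 gives
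$$\mathbf P\big((x,j)\in W\big)\le e^{-2k(g(x,j)/2-b)^2}.\tag{11}$$
When $g(x,j)>2\Delta$, this is at most $e^{-2k(\Delta-b)^2}=\delta^2$. Integrating over $\nu$ shows that the second term of (9) has expectation at most $\delta^2$. By Markov's inequality, it is at most $\delta$ with probability at least $1-\delta$. $\square$

## C Proofs of Corollary 4.4 and inequality (7)

*Proof of Corollary 4.4.* Put $p=(L/n)^{1/(2\lambda+1)}$. The condition on $n$ says that $Ap^\lambda<1-2t$. In particular $n>L\ge1$, so $1\le np\le n$ and $k=\lceil np\rceil\le\min\{n,2np\}$. It follows that
$$b\le4C_\lambda p^\lambda,\qquad\sqrt{L/k}\le p^\lambda .\tag{12}$$
Hence $2\Delta\le Ap^\lambda<1-2t$, and Theorem 4.3 applies. $\square$

*Proof of (7).* Let $E$ be a standard exponential variable, and put $V=2b+\sqrt{2E/k}$. Inequality (11) says that $\mathbf P((x,j)\in W)\le\mathbf P(V\ge g(x,j))$. This also holds when $g(x,j)\le2b$, since the right side is then one. By (2), Fubini's theorem and (10),
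$$\mathbf E\,\mathrm{Reg}_{\ell_H}(\phi^{n,k})\le\mathbf E\int_{\{g\le V\}}g\,d\nu\le\frac sm\,C_\alpha\,\mathbf EV^{1+\alpha}+\mathbf P(V\ge1-2t).$$
The estimates (12) with $L=1$ give $V\le(8C_\lambda+\sqrt{2E})\,n^{-\lambda/(2\lambda+1)}$, so we may take $K=C_\alpha\mathbf E(8C_\lambda+\sqrt{2E})^{1+\alpha}$. Since $2b\le(1-2t)/2$, the last probability is at most $e^{-k(1-2t)^2/8}$. $\square$

## D The factor $2^\alpha$ is necessary

**Proposition D.1.** *For every $c\in[1,2)$ there are a distribution and parameters satisfying Assumptions 3.1, 3.2, 4.1 and condition (5), with $m=s=1$ and $C_\alpha\ge1$, for which*
$$\mathbf P\Big(\mathrm{Reg}_{\ell_H}(\phi^{n,k})>2c^\alpha C_\alpha\Delta^{1+\alpha}+\delta\Big)>\delta .$$

Here $\Delta=\Delta_s$, so the case $c=1$ is the bound (6).

*Proof.* Fix $a\in(c,2)$. Since $2/a^2>1/2$, there is $\epsilon\in(0,1/8]$ with $(1-\epsilon^2)^{1/2}>e^{-2\epsilon^2/a^2}$. For even $k$, set
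$$\delta=e^{-k\epsilon^2/a^2},\qquad M=\Big\lfloor\frac{\epsilon}{2\delta}\Big\rfloor,\qquad q=\mathbf P\Big(\mathrm{Bin}\big(k,\tfrac{1-\epsilon}2\big)\ge \tfrac k2\Big).$$
The central binomial term alone gives $q\ge(1-\epsilon^2)^{k/2}/(k+1)$. As $k\to\infty$ we thus have $\delta\to0$ and $q/\delta^2\to\infty$, so $Mq/\delta\to\infty$. Also $16\log(2/\delta)\le16\log2+k/4$. We can therefore fix $k$ such that $1-(1-q)^M>2\delta$ and $k\ge16\log(2/\delta)$.

Let $\mathcal X=[M]$ carry the discrete metric and the uniform measure, and let $\eta\equiv(1-\epsilon)/2$. The assumptions hold with $t=0$, $\lambda=C_\lambda=1$, any $\alpha>0$, and $C_\alpha=\epsilon^{-\alpha}$. Choose $n$ so large that

- condition (5) holds;
- $c\Delta=c(2k/n+\epsilon/a)<\epsilon$;
- with probability at least $1/2$, every point of $\mathcal X$ is sampled at least $k$ times.

Given features with the last property, the $M$ predictions use disjoint observations, and each is wrong independently with probability $q$. So with probability greater than $\delta$ some prediction is wrong, and the regret is then at least $\epsilon/M\ge2\delta$. On the other hand,
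$$2c^\alpha C_\alpha\Delta^{1+\alpha}+\delta=2\Delta\,(c\Delta/\epsilon)^\alpha+\delta,$$
which is less than $2\delta$ for large $\alpha$. $\square$
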